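# Alertness Can Backfire: Arbitrary Outbreak Regions for the Stochastic SAIS Model with a Small Alert Infection Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Susceptible-Alert-Infected-Susceptible (SAIS) model, an individual with infected neighbors may become alert and is then infected at a reduced rate. In the mean-field description, faster alerting can only raise the threshold for persistence. We ask whether faster alerting, or a lower infection rate, is always beneficial in the underlying Markov process. It is not. Fix the curing rate and take any two disjoint compact sets of pairs of positive infection and alerting rates. For every sufficiently small positive alert infection rate, we construct arbitrarily large static undirected networks of bounded degree with the following behavior. On the first set, the expected outbreak from any single seed is bounded. On the second, the expected outbreak from a random seed is a positive fraction of the population. With a designated seed and unbounded degrees, early die-out, spread followed by die-out, and exponentially long persistence can be assigned to any three disjoint compact sets of this kind. Such arbitrary assignments are impossible when alertness protects perfectly.

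## I. Introduction

A basic question about behavioral response to a disease is whether a stronger response gives a better outcome. Sahneh and Scoglio [1] proposed the SAIS model as a setting for such questions on a general contact graph. Each infected neighbor infects a susceptible node at rate $\beta_0$ and alerts it at rate $\kappa$. It infects an alert node at the smaller rate $\beta_a$. For the mean-field equations, they showed that some alertness is better than none, and they found two thresholds, the second of which increases with $\kappa$. They singled out small $\beta_a$ as a case of particular epidemiological interest.

Preciado *et al.* [2] used the mean-field threshold to optimize investment in awareness. Juher *et al.* [3] studied the decay of awareness. For a different stochastic awareness model, Paarporn *et al.* [4] proved by coupling that awareness improves on its absence. These results do not compare two positive alerting rates in the SAIS Markov process.

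Adverse effects are known in other models. Gutfraind [5] gave a model with distancing in which higher transmissibility can shrink an outbreak. Sahneh *et al.* [6] found a non-monotone mean-field threshold when alert nodes change their contacts. Kolok *et al.* [7] showed, by mean-field analysis and simulation, that making more classes of nodes aware can enlarge an epidemic. The closest rigorous results we know are those of Candellero and Stauffer [8], for first passage percolation in a hostile environment, and of Bethuelsen *et al.* [9], for the zombie infection model. Each constructs a bounded-degree graph and two particular parameter values at which survival occurs in the unexpected order.

This paper asks which changes of $(\beta_0,\kappa)$ are safe on every network. It makes two contributions.

1. For sufficiently small $\beta_a>0$, no change between positive rates is safe. Small and large outbreaks can be prescribed on any two disjoint compact subsets of the open $(\beta_0,\kappa)$ quadrant. The required smallness of $\beta_a$ depends on the sets, and the network depends on the sets and on $\beta_a$.
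2. For $\beta_a=0$, certain changes are safe on every network, so the imperfection of alertness is essential.

The mechanism is that a contact with an already infected node is wasted. We attach to a node many loops that return the infection to it. If the returns come one after another, the node is infected many times. If efficient transmission opens a shortcut in each loop, the returns come together and most are wasted.

Several ingredients are borrowed. Series-parallel amplification goes back to Moore and Shannon [10]. Competing routes, and trees whose leaves are joined to one vertex, are used in [8]. The comparison of first infections with percolation follows Kuulasmaa [11].

Section II gives background, Section III builds the networks, Section IV proves the results, and Section V gives examples.

## II. Preliminaries and Background

### A. Graphs and Percolation

Graphs are finite, simple, connected and undirected. We write $N$ for the number of nodes, $\mathcal N_i$ for the neighborhood of $i$, and $\rho(A)$ for the spectral radius of the adjacency matrix. We use the standard Peierls estimate.

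**Lemma 1.** *Let each edge of the $M\times M$ square grid be good with probability at least $1-\zeta_0$. Suppose that edges with pairwise disjoint endpoints are mutually independent. Then any two given vertices are joined by a good path with probability tending to one as $\zeta_0\to0$, uniformly in $M$ and in the vertices.*

*Proof.* If they are not joined, a minimal cut of bad edges separates them. A minimal cut of size $k$ is a cycle of the planar dual and lies within distance $O(k)$ of one of the two vertices. There are therefore $O(k^23^k)$ such cuts. Each contains at least $k/7$ disjoint edges. The failure probability is $O(\sum_{k\ge1}k^23^k\zeta_0^{k/7})$. ∎

### B. The SAIS Model

If node $i$ has $Y_i$ infected neighbors, its transition rates are
$$S\to I:\ \beta_0Y_i,\qquad S\to A:\ \kappa Y_i,\qquad A\to I:\ \beta_aY_i,\qquad I\to S:\ \delta,$$
where $0\le\beta_a<\beta_0$. We choose the time unit so that $\delta=1$. Initially one node, the *seed*, is infected and all others are susceptible. The *outbreak* is the set of nodes ever infected.

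The two mean-field thresholds of [1] are $\beta_0\rho(A)=1$ and $\beta_{eq}\rho(A)=1$, where
$$\beta_{eq}=\frac{\beta_a(\beta_0+\kappa)}{\beta_a+\kappa}.$$
No mean-field approximation is used below.

## III. Model Development

### A. A Representation by Local Clocks

Put
$$\varepsilon=\beta_a,\qquad c=\beta_0+\kappa,\qquad r=\frac{\beta_0-\varepsilon}{c-\varepsilon},\qquad \mu=1-r.$$
Sample the following data independently.

- Each node $i$ has infection durations $\xi_i^1,\xi_i^2,\dots$, exponential with mean one.
- Each node has one coin for each healthy period, including the initial one. The coin makes it *receptive* during that period with probability $r$, and *guarded* otherwise.
- Each ordered pair of neighbors $(i,j)$ has a Poisson process of *marks* on $[0,\infty)$ with rate $c$. Each mark is *strong* with probability $\varepsilon/c$.

The *clock* of $i$ shows its total infected time so far. When the clock reaches a mark of $(i,j)$, node $i$ contacts $j$. A receptive node is infected by any contact. A guarded node is infected only by a strong contact.

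The infected set has the SAIS law. To see this, let strong contacts infect every healthy node. Let any other contact infect a susceptible node with probability $r$ and alert it otherwise. The resulting rates are $\varepsilon+(c-\varepsilon)r=\beta_0$ and $(c-\varepsilon)\mu=\kappa$. At most one such choice is made in each healthy period, so it can be made in advance.

A node is *open* if its initial coin is receptive, and *closed* otherwise. Cut its clock axis at the recoveries whose coin is guarded. The pieces, called *runs*, have independent exponential lengths of mean $1/\mu$. A closed node needs a strong contact to be infected, and every run after the first needs a further strong contact.

Let $\tau_i$ be the first infection time of $i$ and $T_i$ its total infected time. The *parent* of $i$ is the node that first infects it. Following parents gives its *ancestral line*, a self-avoiding path from the seed.

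A path $i_0,\dots,i_k$ is *quick* if $i_1,\dots,i_k$ are open and the first mark of each $(i_l,i_{l+1})$ is less than $\min(1,\xi^1_{i_l})$. Whatever else happens, a quick path satisfies
$$\tau_{i_k}\le\tau_{i_0}+k. \tag{1}$$

**Lemma 2.** *Let $U$ be a union of disjoint intervals $[\sigma_k,\sigma_k')$ whose endpoints are stopping times. Let $T_i(U)$ be the infected time of $i$ in $U$. Then*
$$\mu\,\mathbb ET_i(U)\le\sum_k\Pr[\sigma_k<\infty,\ i\text{ is not guarded at }\sigma_k]+\varepsilon\sum_{j\in\mathcal N_i}\mathbb ET_j(U).$$

*Proof.* While infected, $i$ enters the guarded state at rate $\mu$. It leaves that state at rate $\varepsilon Y_i$. In each interval, entries exceed exits by at most one, and can do so only if $i$ was not guarded at the start. Take expectations, which are finite on a finite graph. ∎

### B. Wires and Switches

Fix disjoint nonempty compact sets $\mathcal P_0,\mathcal P_1\subset(0,\infty)^2$. Let $\pi=(\beta_0,\kappa)$ range over their union $\mathcal P$. Assume $0<\varepsilon\le\min(1,\frac12\min_{\mathcal P}\beta_0)$ and put $m=\lceil1/\varepsilon\rceil$, so that $1\le\varepsilon m\le2$.

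Then $r$, $\mu$ and $c$ are bounded away from zero. Fix $p>0$, depending only on $\mathcal P$, with $p\le re^{-1}(1-e^{-c})$. A given path of length $k$ is quick with probability at least $p^k$. Below, $D\ge2$ and $L$ are large constants.

A *wire* of width $k$ between two *ends* consists of $k$ new nodes, each adjacent to exactly those ends. It is *sound* if, for each end $i$, it contains a node $w$ such that:

- the path $i,w$ is quick and $\xi_w^1>D$;
- the marks from $w$ to each end meet every unit subinterval of $[0,D]$.

Given $\xi^1_i$, the wire nodes satisfy these conditions independently with positive probability. So for fixed $D$, the probability of soundness tends to one with the width, uniformly on $\mathcal P$.

Suppose a sound wire does not contain the seed, and let $\sigma$ be the first time one of its ends is infected. The corresponding $w$ has $\tau_w\in[\sigma,\sigma+1]$. Hence
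$$\text{both ends are contacted in every unit subinterval of }[\sigma+1,\sigma+D]. \tag{2}$$

The *weight* of a run is its length plus the number of infections in it. A node is *prompt* if its first run has weight less than $D-1$. In the interval in (2), an end stays receptive for at most one time unit at a stretch. Therefore
$$\text{an open prompt end completes its first run by time }\sigma+D. \tag{3}$$

A *link* of kind 1 is a single node. A link of kind 2 is a pair of adjacent nodes. A *chain* between two terminals consists of $L$ links in series, joined to each other and to the terminals by wires of width $\lceil\sqrt m\rceil$. The two wires at a link of kind 2 attach to different nodes of the link. A *switch* of kind $k$ and level $b\in(0,1)$ consists of $\lceil b^{-L}\rceil$ parallel chains with links of kind $k$.

The switch *conducts* in a given direction if some chain has all its link nodes open and, for kind 2, each link $(i,j)$ of that chain, oriented in that direction, has a mark in the first run of $i$. One link meets these requirements with probability
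$$q_1=r\qquad\text{or}\qquad q_2=\frac{r^2c}{c+\mu},$$
according to its kind.

Let $\bar q(\pi)=(\bar q_1,\bar q_2)$ be these values at $\varepsilon=0$. Then $q_k\to\bar q_k$ uniformly on $\mathcal P$. The continuous map $\bar q$ into $(0,1)^2$ is injective, since $\bar q_1$ determines $\beta_0/c$ and $\bar q_2$ then determines $c$.

**Lemma 3.** *Consider a switch that does not contain the seed, and put $\Delta=(L+1)D$.*

*(a) If an ancestral line crosses it before any link node has received a strong contact, it conducts in that direction.*

*(b) Suppose its wires are sound, its link nodes are prompt, and it conducts from terminal $i$ to an open terminal $j$. Then $\tau_j\le\tau_i+\Delta$.*

*(c) Fix $\gamma,\eta>0$. For large $L$ and small $\varepsilon$, with probability at least $1-\eta$ it conducts in both directions if $\bar q_k\ge b+\gamma$, and in neither if $\bar q_k\le b-\gamma$.*

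*Proof.* Without strong contacts, only open nodes are infected, and only in their first runs. This gives (a). For (b), apply (3) successively to the $L$ links of a conducting chain, and (2) to its last wire. For (c), the probability of conducting in a given direction is $1-(1-q_k^L)^{\lceil b^{-L}\rceil}$. It lies between $1-\exp(-(q_k/b)^L)$ and $2(q_k/b)^L$. ∎

### C. The Contact Graph

By compactness, there are $\gamma>0$ and finitely many boxes $(a_1,b_1)\times(a_2,b_2)$, with corners in $(0,1)^2$, that have two properties in the maximum norm. Every point of $\bar q(\mathcal P_1)$ lies in some box at distance at least $\gamma$ from its boundary. Every point of $\bar q(\mathcal P_0)$ is at distance at least $\gamma$ from every box. Number the boxes $s=1,\dots,s_0$.

Let $d=\lceil2/p\rceil$, and let $\Lambda,n$ be large integers. For $1\le l\le n$, a *petal* of type $(s,l)$ is attached to a node $v$, which is not counted as part of it. Using box $s$, the petal has nodes $y,o',o,z,x$ and the following connections:

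- edges $vy$ and $vx$;
- two *shortcuts* between $y$ and $z$, namely switches of kind $k$ and level $b_k$ for $k=1,2$;
- a *detour* from $y$ to $z$, consisting of a switch of kind 1 and level $a_1$ from $y$ to $o'$, a switch of kind 2 and level $a_2$ from $o'$ to $o$, and a complete $d$-ary tree of depth $\Lambda^l$ rooted at $o$ whose leaves are all adjacent to $z$;
- a wire of width $m$ between $z$ and $x$, whose nodes are called *fuel*.

```
     +---------- shortcut, kind 1 ----------+
v -- y ---------- shortcut, kind 2 -------- z == fuel == x -- v
     +- switch -- o' -- switch -- o -- tree +
```
*Fig. 1. A petal. The two copies of $v$ are the same node.*

A petal is *regular* if all its wires are sound and $y$ and all its link nodes are prompt. A *flower* consists of a *center* $v$ with $m$ petals of each of the $s_0n$ types.

Put $\bar r=\max_{\mathcal P}\beta_0/c$, so that $r\le\bar r<1$, and choose $Q$ with $3\bar r^{\,Q}<1$. Subdivide every edge of the $M\times M$ grid, $M\ge2$, into $Q$ edges. Call the result the *backbone* and its vertices *junctions*. Replace each backbone edge by a *bundle* of
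$$K=\lceil Bm/n\rceil$$
flowers, whose centers are adjacent to both junctions of that edge. Here $B$ is another large constant. The resulting graph is $G_M$.

The remaining constants are chosen in the order
$$B,\quad \eta,\quad L,\quad D,\quad \Lambda,\quad n,\quad \varepsilon. \tag{4}$$
The numbers $\eta$ and $\varepsilon$ are sufficiently small, and the others sufficiently large, given their predecessors. In particular, Lemma 3(c) applies to every switch, and each petal is regular with probability at least $1-\eta$. Constants in $O(\cdot)$ may depend on all choices except $\varepsilon$, $M$, $\pi$ and the seed.

## IV. Behavioral Study of the SAIS Markov Process

### A. Total Infected Time

Call a bundle *active* if it contains the seed or one of its two junctions is ever infected. Let $Z\ge1$ be the expected number of active bundles.

Divide the nodes into junctions, centers, fuel nodes, other wire nodes, and remaining petal nodes. Let $t_J,t_C,t_F,t_W,t_P$ be the sums of $\mathbb ET_i$ over these five classes.

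**Lemma 4.** *For all $\pi\in\mathcal P$,*
$$t_J=O(Z),\quad t_C=O(mZ),\quad t_P=O(m^2Z),\quad t_W=O(m^{5/2}Z),\quad t_F=O(m^3Z).$$

*Proof.* Lemma 2 with $U=[\tau_i,\infty)$ gives
$$\mu\,\mathbb ET_i\le\Pr[\tau_i<\infty]+\varepsilon\sum_{j\in\mathcal N_i}\mathbb ET_j. \tag{5}$$
Sum (5) over each class. Let a hat denote division by the claimed order, so that for example $\hat t_C=t_C/(mZ)$. Counting neighbors gives
$$\begin{aligned}
\hat t_F,\ \hat t_W&=O(1+\hat t_P/m),\\
\hat t_P&=O\big(1+\hat t_F+\hat t_W/\sqrt m+(\hat t_P+\hat t_C)/m\big),\\
\hat t_C&=O(1+\hat t_P+\hat t_J/m),\\
\hat t_J&=O(1+\hat t_C).
\end{aligned}\tag{6}$$
Substituting from top to bottom, the largest of the five quantities satisfies $\hat t=O(1+\hat t/\sqrt m)$. It is finite, so it is $O(1)$ for small $\varepsilon$. ∎

### B. Early Die-Out on $\mathcal P_0$

Let $\pi\in\mathcal P_0$, and consider a petal whose flower does not contain the seed.

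Let $\nu$ count the strong marks lying in the first runs of its fuel nodes. Call the fuel nodes that own these marks *special*. Let $\Xi$ be the total length of the first runs of the special nodes, plus the total weight of the first $\nu+1$ runs of each of $x$ and $z$.

We have $\mathbb E\nu=2\varepsilon m/\mu$. The first part of $\Xi$ has mean at most $4\varepsilon m/\mu^2$. The weights have mean $2/\mu$ and are independent of $\nu$. Thus $\mathbb E\Xi$ is bounded in terms of $\mathcal P$ alone.

The petal is *tame* if:

- (T1) it is regular;
- (T2) some shortcut conducts in both directions, or some switch of the detour conducts in neither;
- (T3) the first marks of $(v,y)$ and $(v,x)$ are less than $D$;
- (T4) $\Xi<D-1$.

Since $\bar q(\pi)$ is at distance at least $\gamma$ from the box, some $k$ has $\bar q_k\ge b_k+\gamma$ or $\bar q_k\le a_k-\gamma$. So (T2) fails with probability at most $\eta$. For large $D$, chosen independently of $\Lambda$ and $n$, the petal is tame with probability at least $1-4\eta$.

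A strong contact received by a non-fuel node of the petal is *exceptional* unless it is sent by a fuel node in its first run. An instant is *early* if $v$ is infected then and its clock shows at most $D$.

**Lemma 5.** *In a tame petal with no exceptional contact, $x$ and $y$ are infected only at times at most $2D+\Delta$ after an early instant.*

*Proof.* Put $\sigma=\min(\tau_x,\tau_z)$. We first show that neither $x$ nor $z$ is infected after $\sigma+D$.

Each of them has at most $\nu+1$ runs. Consider the times in $[\sigma+1,\sigma+D]$ at which $x$ or $z$ is not guarded, or a special node is infected in its first run. By (2), these times have measure at most $\Xi<D-1$. So at some instant of the interval, $x$ and $z$ are guarded and no special node is infected in its first run. A later infection of $x$ or $z$ would need a strong contact from a special node in its first run. That node would first have to be infected by $x$ or $z$. Hence no later infection occurs.

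Node $y$ receives no strong contact. By (3), it is not infected after $\tau_y+D$.

It remains to show that $\sigma$ and $\tau_y$, when finite, are at most $D+\Delta$ after an early instant. If $x$ or $y$ has parent $v$, it is open and was infected by the first contact from $v$. That instant is early by (T3). Since no fuel is infected before $\sigma$, two cases remain.

*Case 1: $\sigma=\tau_z$.* The ancestral line of $z$ passes through $v$ and $y$, and then through a shortcut or the detour. So $\tau_y$ is early and $z$ is open. If the line uses a shortcut, that shortcut conducts from $y$ to $z$ by Lemma 3(a). If it uses the detour, both detour switches conduct, and (T2) supplies a conducting shortcut. Lemma 3(b) gives $\tau_z\le\tau_y+\Delta$.

*Case 2: the parent of $y$ is not $v$.* The ancestral line of $y$ passes through $v$, $x$ and $z$. So $\tau_x$ is early, and $\tau_z\le\tau_x+D$ by the first part of the proof. The argument of Case 1, in the reverse direction, gives $\tau_y\le\tau_z+\Delta$. ∎

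**Proposition 1.** *For $\pi\in\mathcal P_0$, every $M$ and every seed, $Z\le2+16\chi$, where*
$$\chi=1+\sum_{k\ge1}4\cdot3^{\lceil k/Q\rceil}\bar r^{\,k}<\infty.$$

*Proof.* Sums over centers and petals below omit the bundle containing the seed, if there is one. Put $P_v=\Pr[\tau_v<\infty]$, so that $\sum_vP_v\le KZ$. The durations of $v$, its outgoing marks and the data of its petals have no influence before $\tau_v$. They are therefore independent of the event $\{\tau_v<\infty\}$.

*Step 1: exceptional contacts are rare.* The expected number sent by centers and non-fuel petal nodes is
$$\varepsilon\,O(mt_C+\sqrt m\,t_P+t_W).$$
A fuel node is guarded when its first run ends. By Lemma 2, its expected infected time afterwards is at most $\varepsilon(\mathbb ET_x+\mathbb ET_z)/\mu$. So fuel nodes send $O(\varepsilon^2mt_P)$ exceptional contacts in expectation. By Lemma 4, the total is $O(m^{3/2}Z)$.

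*Step 2: little infection returns late.* Put $h=3D+\Delta+1$. Whenever $v$ becomes infected with its clock at most $D$, start a *window* of length $h$. The expected number of windows is at most $(1+D)P_v$. The windows contain every time that is at most $2D+\Delta$ after an early instant.

For a petal of $v$, let $\theta$ be the first time outside the windows at which $x$ or $y$ is infected. By Lemma 5 and Step 1,
$$\sum_{\text{petals}}\Pr[\theta<\infty]\le4\eta s_0nmKZ+O(m^{3/2}Z).$$

Apply Lemma 2 with $U=[\theta,\infty)$ to the fuel nodes, and then to $x$ and $y$. Using $\varepsilon m\le2$, we obtain
$$\mathbb E[T_x(U)+T_y(U)]\le\frac4{\mu^2}\Pr[\theta<\infty]+O(\varepsilon)\Big(\mathbb ET_x+\mathbb ET_z+\sum_{j\in\mathcal N_y}\mathbb ET_j\Big).$$
Summed over petals, the last terms give $O(\varepsilon)(t_P+t_W+mt_C)=O(m^{3/2}Z)$. Thus the expected total infected time of all nodes $x,y$ outside their centers' windows is at most
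$$16\mu^{-2}\eta s_0nmKZ+O(m^{3/2}Z). \tag{7}$$

*Step 3: junctions receive few strong contacts.* The time after $\tau_v$ outside the windows is a union of intervals with stopping-time endpoints. There are no more intervals than windows. Apply Lemma 2 to $v$ on this set, add the lengths of the windows, and use (7):
$$\sum_v\mathbb ET_v\le(1+D)(h+\mu^{-1})KZ+\frac\varepsilon\mu\Big(16\mu^{-2}\eta s_0nmKZ+O(m^{3/2}Z)+4Kt_J\Big).$$

The expected number of strong contacts from these centers to junctions is $\Phi=2\varepsilon\sum_v\mathbb ET_v$. Since $\varepsilon K=B/n+O(1/m)$ and $\varepsilon m=1+O(1/m)$,
$$\frac\Phi Z\le\frac{2B(1+D)(h+\mu^{-1})}{n}+\frac{32s_0B\eta}{\mu^3}+O(m^{-1/2}).$$
In the order (4), the second term is made small by $\eta$, the first by $n$, and the third by $\varepsilon$. We may therefore assume
$$\Phi\le Z/(8\chi). \tag{8}$$

*Step 4: exploring the backbone.* Declare the seed a *source* at time zero if it is a junction. Otherwise declare both junctions of its bundle sources. Any other junction becomes a source when it first receives a strong contact. The expected number of sources is at most $2+\Phi$.

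When a source appears, label it and every junction joined to it by a backbone path whose other vertices are open. Reveal the initial coins of the labeled junctions and of their backbone neighbors.

A junction that is not a source when first infected is open and has a previously infected backbone neighbor. By induction, every junction is labeled by the time it is infected. Unrevealed junctions have thus never been contacted, and their coins remain independent of the past.

Apart from the source itself, new labels are reached through previously unrevealed open junctions. There are at most $4\cdot3^{\lceil k/Q\rceil}$ self-avoiding backbone paths of length $k$ from a junction. So each source adds at most $\chi$ labels in conditional expectation.

Each junction meets at most four bundles. By (8),
$$Z\le1+4\chi(2+\Phi)\le1+8\chi+Z/2.$$
This proves the proposition. ∎

### C. Epidemic Spread on $\mathcal P_1$

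**Lemma 6.** *There is $p_2>0$, depending only on $\mathcal P$, with the following property. Let $\pi\in\mathcal P_1$, and consider a flower that does not contain the seed. There is an event of probability at least $1/4$ on which $\tau_v<\infty$ implies $T_v\ge p_2n$. This event depends only on the durations of $v$, the marks from $v$ into its petals, and the data of its petals.*

*Proof.* Choose a box $s$ containing $\bar q(\pi)$ with margin $\gamma$. Put $\alpha=1/(6d\max_{\mathcal P}c)$. A petal of type $(s,l)$, with tree depth $\ell=\Lambda^l$, is *primed* if:

- (P1) $x$ is closed, $\xi_x^1>1$, the nodes $y,o',o$ are open, and the first mark of $(v,y)$ is less than one;
- (P2) there is a quick path from $o$ down the tree to $z$;
- (P3) for some fuel node $f$, the path $z,f$ is quick and $(f,x)$ has a strong mark before $\min(1,\xi_f^1)$;
- (P4) the petal is regular, both detour switches conduct toward $z$, and neither shortcut does;
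- (P5) along every root-to-leaf path of the tree, the first marks sum to more than $\alpha\ell$;
- (P6) no pair $(i,j)$ of non-fuel petal nodes has a strong mark in the first run of $i$, and $(v,x),(v,y)$ have none in $[0,n]$;
- (P7) $(x,v)$ has a strong mark in $[0,1]$.

*Probability of being primed.* Conditions (P1)–(P3) are independent. Each has probability bounded below in terms of $\mathcal P$ alone. For (P2), keep a child if it is open, its first duration exceeds one, and the first mark from the node above it is less than one. The kept nodes dominate a branching process with $\mathrm{Bin}(d,p)$ offspring, which is supercritical. For (P3), given $\xi^1_z>1$, each of the $m$ fuel nodes succeeds independently with probability at least $p\varepsilon/2$. Let $2p_1>0$ be the resulting lower bound for the joint probability.

Condition (P4) fails with probability at most $5\eta$. Condition (P5) fails with probability at most $d^\ell(c\alpha\ell)^\ell/\ell!\le2^{-\Lambda}$. Condition (P6) fails with probability $O(m^{-1/2})$. By (4), we can make the sum of these at most $p_1$.

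Condition (P7) is independent of the others. Hence the petal is primed with probability at least $p_1\varepsilon/2$.

*Timing.* Suppose $\xi^1_v>1$, $\tau_v<\infty$ and $T_v\le n$. We claim that a primed petal sends a strong contact to $v$ during
$$[\tau_v+\alpha\Lambda^l,\ \tau_v+\Lambda^l+2\Delta+5]. \tag{9}$$

By (1) and Lemma 3(b),
$$\tau_y\le\tau_v+1,\qquad \tau_o\le\tau_y+2\Delta,\qquad \tau_z\le\tau_o+\ell+1.$$
By (P3), $\tau_x\le\tau_z+2$. By (P1) and (P7), the contact occurs in $[\tau_x,\tau_x+1]$. This gives the upper endpoint.

For the lower endpoint, no fuel is infected up to time $\min(\tau_x,\tau_z)$. The first strong contact received in the petal by then would come from $v$ or from a non-fuel node in its first run. Condition (P6) excludes both. Since $x$ is closed, $\tau_z<\tau_x$. By Lemma 3(a), the ancestral line of $z$ cannot use a shortcut, so it descends the tree. Each step takes at least as long as the corresponding first mark. Now (P5) gives $\tau_z>\tau_v+\alpha\ell$, which proves the claim.

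*Counting the returns.* Choose $\Lambda$ so that the intervals (9) for different $l$ are at least one apart. Put $4p_2=1-e^{-p_1/2}$. Independently for each $l$, some petal of type $(s,l)$ is primed with probability at least $4p_2$.

Take the event that $\xi^1_v>1$, at least $3p_2n$ indices $l$ have a primed petal, and the first $\lceil2p_2n\rceil$ durations of $v$ sum to at least $p_2n$. By Chebyshev's inequality, its probability is at least $1/4$ for large $n$.

On this event, suppose $\tau_v<\infty$. If $T_v>n$, we are done. Otherwise $v$ is infected at $3p_2n$ or more instants that are at least one apart. Say these lie in $k$ distinct infectious periods. If $k<2p_2n$, then $T_v\ge3p_2n-k>p_2n$. If $k\ge2p_2n$, the condition on the durations gives $T_v\ge p_2n$. ∎

**Proposition 2.** *Given $\zeta>0$, the constants (4) can be chosen so that the following also holds. For $\pi\in\mathcal P_1$, every $M$, every seed and any junctions $u,u'$, there is an event of probability at least $1-\zeta$ on which $\tau_u<\infty$ implies $\tau_{u'}<\infty$.*

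*Proof.* First let $u,u'$ be backbone neighbors. Say that $(u,u')$ *transmits* if their bundle has a flower, not containing the seed, with three properties: the path $u,v$ is quick, the event of Lemma 6 holds, and $(v,u')$ has a strong mark in $[0,p_2n)$. In that case $\tau_u<\infty$ implies $\tau_{u'}<\infty$.

Given $\xi^1_u$, the flowers succeed independently. For small $\varepsilon$, we have $(K-1)(1-e^{-\varepsilon p_2n})\ge Bp_2/2$. So transmission fails with probability at most
$$\mathbb E\exp\Big(-\tfrac18Bp_2r\big(1-e^{-c\min(1,\xi^1_u)}\big)\Big).$$
This tends to zero as $B\to\infty$, uniformly in $\pi$ and in the later constants.

Call a grid edge good if its $Q$ bundles transmit in both directions. Grid edges with disjoint endpoints use disjoint data. Choose a grid edge containing $u$ and one containing $u'$. By Lemma 1, for large $B$ both are good and are joined by a good path with probability at least $1-\zeta$. ∎

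### D. Prescribing the Outcome

**Theorem 1.** *Let $\delta=1$, and let $\mathcal P_0,\mathcal P_1\subset(0,\infty)^2$ be disjoint nonempty compact sets. There are $\varepsilon_0,a>0$ such that, for every $\beta_a\in(0,\varepsilon_0)$, there are a constant $C$ and arbitrarily large connected undirected graphs of maximum degree at most $C$ with these properties.*

1. *For $(\beta_0,\kappa)\in\mathcal P_0$ and every seed, the expected outbreak size and the expected extinction time are at most $C$.*
2. *For $(\beta_0,\kappa)\in\mathcal P_1$ and a uniformly random seed, the expected outbreak size is at least $aN$.*
3. *Both sets lie strictly between the mean-field thresholds: $\beta_{eq}\rho(A)<1<\beta_0\rho(A)$.*

*Proof.* Use $G_M$, with $\zeta=p^6/2$ in Proposition 2. Its degrees and bundle sizes are bounded independently of $M$. The extinction time is at most $\sum_iT_i$. So Proposition 1 and Lemma 4 give the first statement.

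Let the seed $f$ and another node $f'$ be fuel nodes in different bundles. Choose disjoint paths $f,x,v,u$ and $u',v',x',f'$, where $u,u'$ are junctions. Both paths are quick with probability at least $p^6$. By (1) and Proposition 2, $f'$ is infected with probability at least $p^6/2$. Fuel makes up a fraction $1-O(m^{-1/2})$ of the nodes, and there are at least four bundles, all of the same size. The second statement follows with $a=p^6/4$.

The graph contains a star with $m$ leaves, so $\rho(A)\ge\sqrt m$. Orient edges away from wire nodes, from petals to centers, and from centers to junctions. Orient the rest arbitrarily. Out-degrees are then $O(1)$ and in-degrees are $O(m)$. Writing $A=A_1+A_1^T$ for this orientation gives $\rho(A)\le2\|A_1\|_2=O(\sqrt m)$. Since $\beta_{eq}=O(1/m)$, the third statement holds for small $\varepsilon$. ∎

**Remark 1.** The boundary $\kappa=0$ must be excluded. There the process is SIS with rate $\beta_0$. With shared recovery and infection events, its infected set contains that of every SAIS process with the same $\beta_0$.

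All three behaviors described in [1] can be prescribed if the seed is designated and large degrees are allowed.

**Theorem 2.** *Let $\delta=1$ and $\zeta>0$, and let $\mathcal P_0,\mathcal P_1,\mathcal P_2\subset(0,\infty)^2$ be pairwise disjoint nonempty compact sets. For every sufficiently small $\beta_a>0$, there are a constant $C$ and arbitrarily large connected undirected graphs, each with a designated seed, such that for each $(\beta_0,\kappa)$ in these sets, with probability at least $1-\zeta$:*

- *on $\mathcal P_0$, at most $C$ nodes are ever infected;*
- *on $\mathcal P_1$, at least $N/C$ nodes are infected, and the infection is extinct by time $CN$;*
- *on $\mathcal P_2$, the infection is still present at time $e^{N/3}$.*

*Proof.* Build $G'$ for the pair $(\mathcal P_0,\mathcal P_1\cup\mathcal P_2)$ and $G''$ for the pair $(\mathcal P_0\cup\mathcal P_1,\mathcal P_2)$. Use error $\zeta/8$ in Proposition 2. Identify one junction of each graph, and make this node $u$ the seed.

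In the glued graph, take maxima over each class in (5), using $\Pr[\tau_i<\infty]\le1$. The five maxima satisfy the relations (6). Hence $\mathbb ET_i=O(1)$ for every node.

Propositions 1 and 2 now hold in each half. Indeed, the other half acts only through $u$, which is already a source and contributes $O(1)$ to $t_J$. The implications in Proposition 2 hold whatever contacts $u$ receives.

Let $C_0$ bound the expected outbreak in either half when $\pi$ is in the first set of its pair. Fix $G''$ large enough to contain a junction $u'$ at distance greater than $4C_0/\zeta$ from $u$. Attach a clique of $k=|G'|$ nodes, consisting of $u'$ and new nodes. This does not change the process before $\tau_{u'}$. Let $G'$ grow, so that $N\le3k$.

On $\mathcal P_0$, Markov's inequality shows that with probability at least $1-\zeta/2$, each half has at most $4C_0/\zeta$ infected nodes. In that case $u'$ is not reached.

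On $\mathcal P_1$, consider the graph without the clique. By Markov's inequality, each of the following has probability at least $1-\zeta/4$: $u'$ is not reached; at least half the junctions of $G'$ are infected; and $\sum_iT_i\le CN$, for large $C$. Junctions form a fraction of $G'$ bounded below independently of its size, so the second statement follows.

On $\mathcal P_2$, node $u'$ is infected with probability at least $1-\zeta/8$. The number of infected clique nodes then dominates a birth-death chain with birth rate $\varepsilon i(k-i)$ and death rate $i$. For $i\le k/2$, the ratio of these rates is at least $\varepsilon k/2$. So the chain reaches $\lfloor k/2\rfloor$ with probability tending to one. Descents from that level begin at rate at most $k$, and each reaches zero before returning with probability at most $(2/(\varepsilon k))^{k/2-2}$. The chain therefore survives for time $e^k$ with probability tending to one. ∎

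### E. Comparison under Perfect Protection

**Theorem 3.** *Let $\beta_a=0$ and $\delta=1$. Suppose two pairs of positive rates satisfy*
$$\frac{\beta_0}{\kappa}\le\frac{\beta_0'}{\kappa'},\qquad\frac{(\beta_0+\kappa)^2}{\kappa}\le\beta_0'+\kappa'.$$
*On every graph and from every seed, the processes can be coupled so that the outbreak for $(\beta_0,\kappa)$ is contained in the outbreak for $(\beta_0',\kappa')$.*

*Proof.* The assumptions say that $r\le r'$ and $c/\mu\le c'$. There are no strong contacts. Let $R_i$ be the length of the first run of $i$ in the first process. Every infected node is reached from the seed along pairs $(i,j)$ with $j$ open and first mark less than $R_i$.

Couple the initial coins so that open nodes are also open in the second process. Take $\mu R_i$ as the first duration of $i$ in the second process. Take $E_{ij}/c$ and $E_{ij}/c'$ as the first marks, where the $E_{ij}$ are independent standard exponentials. Then $E_{ij}/c<R_i$ implies $E_{ij}/c'<\mu R_i$. By induction along each such path, all its nodes are infected in the second process. ∎

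## V. Examples

**Example 1.** Fix $\beta_0=1$. Let $\mathcal P_0$ consist of the alerting rates $1,3,\dots,2k-1$, and $\mathcal P_1$ of $2,4,\dots,2k$. For small $\beta_a>0$, Theorem 1 gives one family of networks on which the expected outbreak alternates between bounded and linear size as $\kappa$ runs through $1,\dots,2k$.

**Example 2.** Take $\mathcal P_0=\{(100,0.01)\}$ and $\mathcal P_1=\{(0.01,100)\}$. On the resulting networks, dividing the infection rate by $10^4$ and multiplying the alerting rate by $10^4$ turns a bounded expected outbreak into a linear one. The rates $\delta$ and $\beta_a$ are the same in both cases.

**Example 3.** Take $\mathcal P_0=\{(2,2)\}$ and $\mathcal P_1=\{(1,1)\}$. Theorem 1 realizes this assignment for every sufficiently small $\beta_a>0$. By Theorem 3, no family of networks realizes it for $\beta_a=0$.

## VI. Conclusion

When alert individuals are infected at a sufficiently small positive rate, the SAIS Markov process admits arbitrary compact regions of small and large outbreaks on static bounded-degree networks. This occurs entirely between the two mean-field thresholds, and it fails under perfect protection.

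The networks are very large and specially designed, so the results say nothing about how often such reversals occur in practice. We have not determined whether the outbreak is monotone in $\kappa$ on lattices or random graphs, or whether the persistence time from a fully infected state can show similar reversals.
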